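# How Many Hops Does Subgraph Encoding Need? A Sharp Degree Threshold for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph methods predict a link from the $h$-hop enclosing subgraph of its end nodes, and one hop often works well. We determine when this subgraph reveals the link probability, in graphon networks with about $n$ nodes, a kernel bounded away from zero, and average degree $n^{\alpha+o(1)}$. The threshold is $\alpha=1/(2h)$. Above it, a single sequence of message-passing networks with bicentric sphere labeling and pooling is consistent for every kernel, without training and without rank or smoothness assumptions. Below it, there are kernels on which every $h$-hop predictor has AUC at most $1/2+\varepsilon$, although a larger subgraph gives AUC at least $1-\varepsilon$. We also find the exact limiting optimal risk of every kernel between the exponents $k/(2hk+1)$, $k=0,1,2,\dots$. Each positive exponent in this list is a phase transition of some block model.

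## Introduction

Subgraph encoding is a leading approach to link prediction (Zhang and Chen 2018; Zhang et al. 2021). It extracts the nodes within $h$ hops of a target pair, labels them by position, and applies a graph neural network (GNN). Recently, Fang et al. (2026) proposed BS-SubGNN, which pools only three sets: the private neighbors of each target, and their common neighbors. They report that it usually beats multi-hop baselines even with $h=1$.

Existing theory leaves three gaps. First, the usual argument for small $h$ is that heuristics such as PageRank discount long walks. It concerns those heuristics and does not address the link probability. Second, expressivity results show that GNNs distinguish subgraphs, but the differences may be noise. Finally, neither argument says when a subgraph is too small for every possible method.

Our contributions address these gaps. First, we prove that $h$ hops suffice for all kernels above degree $n^{1/(2h)}$, using the labeling and pooling of BS-SubGNN (Theorem 5). For one hop the threshold is $\sqrt n$. Second, we prove that below this degree, $h$ hops can be almost useless (Theorem 4). Finally, we identify exactly what the subgraph reveals below the threshold, which yields infinitely many phase transitions (Theorems 2 and 3). All proofs are in the Appendix.

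## Preliminaries

A *kernel* is a symmetric measurable function $W:\Omega^2\to(0,1]$ with $\inf W>0$, on a standard probability space $(\Omega,\mu)$. It is a *block model* if $\Omega$ is finite. Let $T$ be its integral operator on $L^2(\mu)$. The kernel $T^j(x,y)$ of $T^j$ is the density of walks of length $j$.

**Definition 1 (Graphon network).** The network has two targets $u,v$ and a Poisson$(n)$ number of other nodes. Nodes have independent hidden types $z_a\sim\mu$, and we write $X=z_u$, $Y=z_v$. Given the types, each pair $ab$ is linked independently with probability $\rho W(z_a,z_b)$, where $\rho=\rho_n\le1$. The link $uv$, if present, is removed before observation.

Throughout, $h\ge 1$ is fixed, $n\to\infty$, and
$$d=n\rho\to\infty,\qquad \lambda=d^{2h}/n .$$

**Definition 2 ($h$-hop predictor).** The enclosing subgraph $\mathcal G^h_{uv}$ is induced by the nodes within distance $h$ of $u$ or $v$. It is observed up to isomorphisms fixing $u$ and $v$. An *$h$-hop predictor* is any function $f(\mathcal G^h_{uv})\in[0,1]$, which may depend on $n$, $d$ and $W$. Its *risk* is $\mathbb E(f-W(X,Y))^2$.

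The *AUC* of $f$ is the probability that a pair with a hidden link scores higher than an independent pair without one. Ties count one half.

Following Fang et al. (2026), the $u_1$-, $v_1$- and $CN_1$-*spheres* consist of the nodes adjacent to $u$ only, to $v$ only, and to both.

**Definition 3 (Sphere network).** The input $\mathbf z^0(a)$ records whether $a$ is a target and which of these spheres, if any, contains it. Each layer computes
$$\mathbf z^{l+1}(a)=f_l\Big(\mathbf z^l(a),\sum_{b\sim a}\mathbf z^l(b)\Big)$$
on $\mathcal G^h_{uv}$. The output is $g(S_u,S_{CN},S_v)$, where the arguments are the sums of the final states over the three spheres. The maps $f_l$ and $g$ are continuous and may depend on $n$ and $d$.

This is the BS-SubGNN architecture with sum aggregation, general update maps and zero attention vectors.

## Hop Number for Link Probability Estimation

In this section, we first describe what sphere networks can measure. We then treat the two sides of the threshold.

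### Pattern Representation

**Definition 4 (Pattern).** A *pattern* $F$ is a finite tree in which each vertex carries the mark $u$, the mark $v$, both, or neither. The *depth* $j(a)$ of a vertex is one plus its distance to the nearest marked vertex. We require $j(a)\le h$ for all $a$. Form $F^+$ by adding the vertices $u,v$ and turning each mark into an edge to that target. The *density* of $F$ is
$$t_F(x,y)=\int\prod_{ab\in E(F^+)}W(z_a,z_b)\prod_{a\in V(F)}\mu(dz_a),\qquad z_u=x,\ z_v=y .$$

For a subtree $J$, let $|J|$ be its number of vertices and $b(J)$ its number of marks. Call $F$ *visible* if
$$\Phi=\min_J\, d^{|J|}\rho^{\,b(J)-1}\to\infty. \tag{1}$$

**Theorem 1.** *For every visible pattern $F$, there are sphere networks of fixed depth and width, independent of $W$, whose output given $(X,Y)=(x,y)$ converges in probability to $t_F(x,y)$. The convergence is uniform in $W,x,y$.*

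### Failure of Small Hop Number ($\alpha<1/(2h)$)

Let $\tau$ be a tree with exactly one mark on each vertex. Replacing each edge by a path of length $2h-1$ gives a pattern $F_\tau$, whose density we write as $t_\tau$.

**Definition 5 (Level-$k$ profile).** Let $\mathcal F_k$ consist of the patterns obtained from some $F_\tau$, where $\tau$ has at most $k$ edges, by hanging at each vertex $a$ an unmarked tree of height at most $h-j(a)$. Put
$$\mathbf t_k=(t_F)_{F\in\mathcal F_k},\qquad R_k=\mathbb E\operatorname{Var}\big(W(X,Y)\mid \mathbf t_k(X,Y)\big).$$

**Theorem 2.** *Let $W$ be any kernel and $k\ge0$.*

1. *If $d\lambda^k\to\infty$, some sequence of sphere networks has risk at most $R_k+o(1)$.*
2. *If $d\lambda^{k+1}\to0$, every sequence of $h$-hop predictors has risk at least $R_k-o(1)$.*

Put $\alpha_k=k/(2hk+1)$. For $n^{\alpha_k}\ll d\ll n^{\alpha_{k+1}}$, the optimal risk therefore tends to exactly $R_k$, and pooling only the first spheres loses nothing. The exponents $\alpha_k$ increase to $1/(2h)$. For one hop they are $0,\frac13,\frac25,\frac37,\dots$. Every step occurs.

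**Theorem 3.** *For every $h\ge1$ and $k\ge0$, some block model has $R_k>0=R_{k+1}$.*

The loss below the threshold can be almost total.

**Theorem 4.** *Let $d=n^{\alpha+o(1)}$ with $0<\alpha<1/(2h)$, and let $0<\varepsilon<1$. There is a kernel $W$ on which every sequence of $h$-hop predictors satisfies*
$$\mathrm{AUC}\le\tfrac12+\varepsilon+o(1),\qquad \mathrm{risk}\ge(1-\varepsilon)\operatorname{Var}W(X,Y)-o(1).$$
*On the same kernel, any predictors with vanishing risk, using any number of hops, have $\mathrm{AUC}\ge1-\varepsilon-o(1)$.*

### Proper Hop Number ($\alpha>1/(2h)$)

**Theorem 5.** *Let $d=n^{\alpha+o(1)}$ with $1/(2h)<\alpha\le1$. There is one sequence of sphere networks on $\mathcal G^h_{uv}$, independent of the kernel, whose risk tends to zero for every kernel.*

Hence, when $1/(2\alpha)$ is not an integer, the least hop number that suffices for all kernels is exactly
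$$h^*=\lceil 1/(2\alpha)\rceil .$$
If $h^*\ge2$, passing from $h^*-1$ to $h^*$ hops can raise the best AUC from nearly $1/2$ to nearly $1$.

## Overall Framework of the Universal Network

In this section, we describe the network of Theorem 5. The obstacle is sampling bias. Put $w_x=W(x,\cdot)$. The neighbors of $u$ are sampled from $w_x\mu$, and $w_x$ is the function we want to evaluate. Let $M$ be multiplication by $w_x$, and put
$$K=T^{2h-1},\qquad P=KM.$$
Message passing between neighbors of $u$ applies the biased operator $P$, while we need $T$. The correction may use only visible patterns.

Call a pattern *$\kappa$-sparse* if every subtree satisfies $|J|>\kappa(b(J)-1)$. If $\kappa=(1-\alpha)/\alpha$, such patterns are visible by (1). Moreover, $\alpha>1/(2h)$ means $\kappa<2h-1$. Fix an even integer $L\ge2$ with $\kappa<2h-1-1/L$.

### Bias Removal

For $h\ge2$, we use the rarer paths of length $2h-2$ between neighbors of $u$. Each is followed by $L$ ordinary steps, which keeps the patterns sparse. Define
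$$G=T^{2h-2}MP^L,\qquad T_m=P^{L+1}\sum_{s=0}^{m-1}(1-G)^s=T\big(1-(1-G)^m\big). \tag{2}$$

For $h=1$, the $CN_1$-sphere plays this role, because it supplies $Pw_y=T(w_xw_y)$. Given $c>0$, let $r_m$ be a polynomial within $1/m$ of $s\mapsto1/\max(s,c)$ on $[-2^m,2^m]$. Define
$$g_m=\big(1-(1-P^L)^m\big)w_y,\qquad T_mf=T\big(w_y\,r_m(g_m)\,f\big). \tag{3}$$

Both constructions use the iteration of Landweber (1951).

### Readout

Replacing $T$ by $T_m$ approximates every walk density of length at least $2h+1$. We then extrapolate to shorter lengths.

**Theorem 6.** *Let $0\le\kappa<2h-1$ and $j\ge1$. There are finite linear combinations $\Xi_1,\Xi_2,\dots$ of densities of $\kappa$-sparse patterns, with coefficients independent of the kernel, such that $\Xi_m(x,y)\to T^j(x,y)$ in $L^2(\mu\otimes\mu)$ for every kernel.*

The case $j=1$ gives Theorem 5. The other cases show that, above the threshold, a fixed radius determines walk densities of every length. No discount on long walks is needed.

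### Time Complexity

For fixed $m$, the network estimating $\Xi_m$ uses a number of arithmetic operations linear in the size of $\mathcal G^h_{uv}$. In Theorem 5, $m$ may grow arbitrarily slowly. We obtain the coefficients by compactness and claim no convergence rate.

## Related Work

### Whole-Network Methods

Borgs et al. (2017) estimate finite-rank kernels from sparse data by comparing neighborhoods across the network. Chung, Saberi, and Austern (2024) prove consistency of a linear GNN for piecewise Hölder kernels that are bounded away from zero and have finitely many distinct eigenvalues. They fit its coefficients on the whole network. The idea of recovering $W$ from higher powers of $T$, which is our last step, appears in these works. Our task is to obtain those powers from a single enclosing subgraph.

### Subgraph Encoding Methods

Zhang and Chen (2018) and Fang et al. (2026) bound the error of truncating discounted heuristics. Li et al. (2020) and Zhang et al. (2021) study the expressive power of node labeling. Sarkar, Chakrabarti, and Bickel (2015) prove consistency of the common-neighbors heuristic in sufficiently dense block models. Hibshman and Weninger (2023) compute performance limits on given networks from isomorphisms between enclosing subgraphs. To our knowledge, neither a sharp hop threshold over all predictors nor the risk formula of Theorem 2 was known.

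Our proofs also use the second moment method for subgraph counts (Janson, Łuczak, and Ruciński 2000), the link between tree counts and color refinement (Dvořák 2010), and the linear independence of homomorphism counts (Lovász 2012). Lemma 1 is an elementary polymer expansion, in the spirit of Kotecký and Preiss (1986).

## Conclusion

The $h$-hop enclosing subgraph determines the link probability for every kernel above degree $n^{1/(2h)}$, and it can be almost uninformative below that degree. Sphere labeling and pooling are asymptotically optimal above the threshold and between consecutive transitions. We have not treated the critical windows, kernels with zeros, or unbounded kernels such as those of scale-free networks.

## Appendix: Proofs

We use two standard results.

- **Mecke formula** (Last and Penrose 2017). The expectation of a sum over ordered $m$-tuples of distinct Poisson points is the integral against the $m$-fold intensity, with those points added to the process.
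- **Graphon compactness** (Lovász 2012). The set $\mathcal W_c$ of kernels with values in $[c,1]$ is compact in cut distance. Homomorphism densities of simple graphs are continuous on it.

We write TV for total variation distance.

### Proof of Theorem 1

For a graph $Q$ with $e$ edges and $p$ vertices besides $u,v$, put $N(Q)=n^p\rho^e$. A subtree $J$ of $F$ has $N(J^+)=d^{|J|}\rho^{b(J)-1}$. So for large $n$, every subgraph of $F^+$ with a non-target vertex has $N\ge\Phi$.

Let $Z$ count the homomorphisms of $F$ into the network that avoid $u,v$, send marked vertices to neighbors of the corresponding targets, and are injective on the neighbors of each vertex. By the depth condition, their images lie in $\mathcal G^h_{uv}$. Our estimate is $Z/N(F^+)$.

*Injective maps.* Their expected number is $N(F^+)t_F(x,y)$. In the second moment, disjoint pairs contribute the square of the mean. Pairs overlapping in $Q\subseteq F^+$ contribute $O(N(F^+)^2/N(Q))$. The variance is thus $O(N(F^+)^2/\Phi)$.

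*Other maps.* Fix one of the finitely many ways in which vertices can be identified, and let $Q_1$ be the image of $F^+$. Let $Q_i$ consist of the targets and all vertices and edges with at least $i$ preimages. By local injectivity, edges with the same image share no non-target endpoint. Hence an edge has no more preimages than any of its non-target endpoints, and $Q_i$ is a graph. If $m\ge2$ is the largest multiplicity, then
$$N(F^+)=N(Q_1)N(Q_2)\cdots N(Q_m).$$

The preimage of $Q_m-\{u,v\}$ is a finite forest that covers it $m$-fold. So $Q_m-\{u,v\}$ is a forest and lifts isomorphically to $F$. Its edges to the targets are present at every lift. Thus $N(Q_m)\ge\Phi$.

If $N(Q_i)\le\Phi^{-1/(2m)}$ for some $i$, then with probability $1-o(1)$ the network contains no copy of $Q_i$, and hence none of $Q_1$. Otherwise the product formula gives $N(Q_1)\le N(F^+)\Phi^{-1/2}$. In both cases these maps contribute $o(N(F^+))$ in probability. All bounds use only $W\le1$, so they are uniform.

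*Computation.* Root $F$ at a marked vertex. Homomorphisms sending the root to a node $a$ lift uniquely to the tree of non-backtracking walks from $a$. The locally injective ones are exactly those with an injective lift.

Any homomorphism into a tree is an injective map of a quotient that is itself a tree, in which merged vertices keep their marks. By induction on the number of vertices, the locally injective count at $a$ is therefore a fixed integer combination of homomorphism counts of rooted marked trees. These counts are computed from the leaves upward by neighbor sums and products. Pooling over the three spheres gives $Z$. ∎

### Proofs of Theorems 6 and 5

Let $\mathcal L$ be the linear span of the densities of $\kappa$-sparse patterns, viewed as functions of $(W,x,y)$. Fix $c>0$ and $i\ge0$. For $W\in\mathcal W_c$, define
$$\Psi_m(x,y)=\langle w_x,T_m^iKw_y\rangle .$$
We first show that $\Psi_m\in\mathcal L$, that $\Psi_m$ is bounded uniformly in $m$ and $W$, and that almost everywhere
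$$\Psi_m\to\langle w_x,T^iKw_y\rangle=T^{2h+1+i}(x,y).$$

Put $H=(\ker T)^\perp$. The operator $P$ is a self-adjoint contraction on $L^2(w_x\mu)$, whose norm is equivalent to that of $L^2(\mu)$. Its range lies in $H$. Its null space is $M^{-1}\ker T$, whose orthogonal complement in $L^2(w_x\mu)$ is $H$. In particular, $P$ is injective on $H$.

*Case $h\ge2$.* Put $G'=T^{h-1}MP^LT^{h-1}$. It is self-adjoint on $L^2(\mu)$, and
$$\langle f,G'f\rangle=\|M^{1/2}P^{L/2}T^{h-1}f\|^2 .$$
Hence $0\le G'\le1$ and $\ker G'=\ker T$. So the contractions $T(1-(1-G')^m)$ converge strongly to $T$. Since $GT^{h-1}=T^{h-1}G'$,
$$T_m^iKw_y=T^{h-1}\big[T(1-(1-G')^m)\big]^iT^hw_y\to T^iKw_y,$$
and $|\Psi_m|\le1$.

Expand $T_m^i$ into words in $P$ and $G$, using the first expression for $T_m$ in (2). Each word gives a path pattern with marks $u,\dots,u,v$ and both ends marked. Consecutive marks are at distance $2h-1$ or $2h-2$, and each short gap is followed by at least $L$ long ones. A subpath $J$ with $b\ge2$ marks thus has at most $1+(b-1)/L$ short gaps. Therefore
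$$|J|\ge(2h-1-1/L)(b-1)>\kappa(b-1).$$
The sparsity condition is trivial for $b\le1$, so $\Psi_m\in\mathcal L$.

*Case $h=1$.* For almost every $y$ we have $w_y\in H$, as is seen by testing against a countable dense subset of $\ker T$. The spectral theorem for $P$ then gives $g_m\to w_y$ in $L^2$. Also $|g_m|\le2^m$, since $P$ is a contraction on $L^\infty$. So $w_yr_m(g_m)$ is bounded by $1+1/c$ and tends to $1$ in measure. Hence the $T_m$ are uniformly bounded and converge strongly to $T$.

Expanding (3) gives patterns that consist of a path marked $u,v,\dots,v$ with pendant paths attached. Each pendant path comes from a factor $P^sw_y$ with $s\ge L$. It has $s$ vertices marked $u$, the last of which is also marked $v$.

A subtree $J$ with $r$ doubly marked vertices has $b(J)=|J|+r$. If $r\le1$, then $\kappa(b(J)-1)\le\kappa|J|<|J|$. If $r\ge2$, then $J$ contains $r$ whole pendant paths, so $r\le|J|/L$ and
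$$\kappa(b(J)-1)\le\kappa(1+1/L)|J|<|J|.$$
Again $\Psi_m\in\mathcal L$.

*Uniformity in the kernel.* The squared error $e_m(W)=\|\Psi_m-T^{2h+1+i}(\cdot,\cdot)\|_2^2$ is a linear combination of homomorphism densities of graphs glued at $u,v$. These graphs are simple because $uv$ is never an edge. So the $e_m$ are continuous on the compact space $\mathcal W_c$.

They are also uniformly bounded and tend to zero pointwise. By dominated convergence, they tend to zero weakly in $C(\mathcal W_c)$. Mazur's lemma gives convex combinations of them with arbitrarily small supremum. Squared error is convex, so the same combinations of the $\Psi_m$ approximate $T^{2h+1+i}(\cdot,\cdot)$ in $L^2$, uniformly on $\mathcal W_c$.

*Extrapolation.* The polynomial $T^j(1-(1-T^{2h})^m)$ contains only powers of $T$ of order at least $2h+1$. Choose $\Xi_m\in\mathcal L$ within $1/m$ of its kernel in $L^2$, uniformly on $\mathcal W_{1/m}$. Any fixed kernel lies in $\mathcal W_{1/m}$ for large $m$. If $\theta_s\in[-1,1]$ are its eigenvalues, then $\sum_s\theta_s^2\le1$, and
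$$\|\Xi_m-T^j(\cdot,\cdot)\|_2\le\frac1m+\Big(\sum_s\theta_s^{2j}(1-\theta_s^{2h})^{2m}\Big)^{1/2}\to0 .$$
This proves Theorem 6.

For Theorem 5, take $j=1$ and $\kappa=(1-\alpha)/\alpha$. Theorem 1 estimates each $\Xi_m$ uniformly in $W,x,y$. Let $m=m_n\to\infty$ so slowly that the estimation error exceeds $1/m_n$ with probability at most $1/m_n$. After clipping the output to $[0,1]$, the risk tends to zero. ∎

### Proof of Theorem 2

**Lemma 1.** *Let $\mathcal E,\mathcal E'$ be random edge sets of a finite multigraph, with loops allowed. Suppose that $q(C)=\Pr(C\subseteq\mathcal E)$ and $q'(C)=\Pr(C\subseteq\mathcal E')$ are multiplicative over the connected components of $C$. Then $\mathrm{TV}(\mathcal E,\mathcal E')\le e^\delta-1$, where*
$$\delta=\sum_{C\ \mathrm{connected}}2^{|C|}\,|q'(C)-q(C)| .$$

*Proof.* The generating polynomial of $\mathcal E'$ is
$$\mathbb E\prod_{e\in\mathcal E'}s_e=\sum_Dq'(D)\prod_{e\in D}(s_e-1).$$
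On each component of $D$, write $q'=q+\Delta$ and expand. Group the terms by the vertex-disjoint family $\mathcal C$ of components at which $\Delta$ is chosen. This gives
$$\sum_{\mathcal C}Z_{\mathcal C}(s)\prod_{C\in\mathcal C}\Big(\Delta(C)\prod_{e\in C}(s_e-1)\Big),$$
where $Z_{\mathcal C}$ is the generating polynomial of $\mathcal E$ restricted to the edges that avoid the vertices of $\mathcal C$.

The empty family gives the polynomial of $\mathcal E$. The $\ell^1$ norm of coefficients is submultiplicative, and each $Z_{\mathcal C}$ has norm one. The other terms therefore have total norm at most $e^\delta-1$. ∎

**Lemma 2.** *Suppose $d\lambda^{k+1}\to0$. If $\mathbf t_k(x,y)=\mathbf t_k(x',y')$, then the laws of $\mathcal G^h_{uv}$ under these two type pairs have $\mathrm{TV}=o(1)$, uniformly over such pairs.*

*Proof.* Note that $\lambda\to0$.

*Step 1: an ideal model.* Grow two trees from $u$ and $v$. A node of type $z$ and depth less than $h$ receives a Poisson process of children with intensity $d\,W(z,\cdot)\mu$. Call the nodes of depth $h$ *boundary nodes*, and link each pair of them independently with probability $\rho W$. With probability $1-O(d^{h-1}e^{-d/3})$, no node has more than $2d$ children. We work on this event.

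Breadth-first exploration of the true network differs in two ways. First, a child of type $z$ is retained only with probability $\prod_a(1-\rho W(z_a,z))$, where $a$ runs over the previously expanded nodes. Second, there may be extra links at nodes of depth less than $h$. There are $O(d^{2h-1})$ pairs that include such a node. So the two models can be coupled to agree with probability $1-O(\rho d^{2h-1})-o(1)=1-o(1)$.

*Step 2: colors.* For a rooted unmarked tree, its density at $z$ is the integral of $\prod W$ over its edges, with the root fixed at $z$. Let $c_r(z)$ list these densities for all trees of height at most $r$. Products of coordinates of $c_r$ are again coordinates, and $T$ sends them to coordinates of $c_{r+1}$. By Stone–Weierstrass:

- $c_{r+1}(z)$ determines the image of $W(z,\cdot)\mu$ under $c_r$.
- If $\tau$ has at most $k$ edges, $\mathbf t_k(x,y)$ determines the image $\Lambda_\tau$ of the measure $\prod_{E(F_\tau^+)}W\prod_a\mu(dz_a)$ under the map $(c_{h-j(a)}(z_a))_a$.

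Reveal the color $c_{h-j}$ of every node of depth $j\ge1$. By the first fact, the law of the colored subtree below a node depends only on that node's color. By the second fact for one-vertex $\tau$, the colored forest then has the same law under both type pairs. Condition on this forest.

The types are now generated downward. Each is drawn from $W(z_{\rm parent},\cdot)\mu$, conditioned on its color. In particular, the *branches*, meaning the subtrees of the depth-one nodes, are independent.

Regard pairs of boundary nodes as edges of a multigraph on the branches. Let $q(C)$ and $q'(C)$ be the two conditional probabilities that all pairs in $C$ are linked. They are at most $\rho^{|C|}$ and are multiplicative over components.

Call a connected set $C$ *clean* if it forms a tree $\tau$ on the branches it touches, and the $2|C|$ paths from depth one to its endpoints meet only at depth one. These paths and $C$ form a copy of $F_\tau$.

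Define $\Lambda_\tau^\circ$ like $\Lambda_\tau$, but omit the factor $W$ on the middle edge of each subdivided edge. It is the same for both type pairs, because it is determined by the offspring color measures. For clean $C$, the value $\rho^{-|C|}q(C)$ is the conditional expectation of the omitted factors. Thus it is the density of $\Lambda_\tau$ with respect to $\Lambda_\tau^\circ$, evaluated at the observed colors. By the Mecke formula, those colors almost surely avoid any given $\Lambda^\circ_\tau$-null set. So $q(C)=q'(C)$ almost surely for all clean $C$ with $|C|\le k$.

*Step 3: the remaining sets.* Give each remaining connected $C$ the weight $(2\rho)^{|C|}$. Their total weight bounds $\delta$. There are at most $4d$ branches, each with at most $\ell=(2d)^{h-1}$ boundary nodes. Put $s=2\rho\ell^2$, so that $4ds=O(\lambda)$. By Cayley's formula, the trees with $m\ge0$ edges have total weight at most
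$$\frac{(4d)^{m+1}}{(m+1)!}(m+1)^{m-1}s^m\le\omega_m:=4ed\,(4eds)^m .$$
There are three cases.

- Trees with more than $k$ edges contribute at most $\sum_{m>k}\omega_m=O(d\lambda^{k+1})$.
- In an unclean tree with $m\le k$ edges, two paths share a depth-two node. One endpoint then has at most $\ell/(2d)$ choices. These trees contribute $O(\sum_{1\le m\le k}\omega_m/d)=O(\lambda)$.
- Any other $C$ consists of a spanning tree with $m\ge0$ edges and a nonempty set of further pairs on the same branches. Since $s(m+1)\le4ds\le1$ for large $n$, the further pairs give a factor of at most $e^{s(m+1)^2}-1\le s(m+1)^2e^{m+1}$. Summing against $\omega_m$ gives $O(ds)=O(\lambda)$.

Hence $\delta\to0$, and Lemma 1 applies. ∎

*Part 1 of Theorem 2.* A subtree of $F\in\mathcal F_k$ with $b\ge1$ marks has at least $(2h-1)(b-1)+1$ vertices. Its term in (1) is at least $d\lambda^{b-1}\ge\min(d,d\lambda^k)$. An unmarked subtree gives at least $n$. So all patterns in $\mathcal F_k$ are visible.

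By martingale convergence and the density of continuous functions, $\mathbb E[W\mid\mathbf t_k]$ is an $L^2$ limit of continuous $[0,1]$-valued functions of finitely many $t_F$. Apply Theorem 1 and let the approximation improve slowly with $n$.

*Part 2 of Theorem 2.* Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $\mathbf t_k$. By Lemma 2, generating the subgraph from $(X',Y')$ changes the risk for the target $W(X,Y)$ by $o(1)$. That subgraph is independent of $(X,Y)$ given $\mathbf t_k$, so every function of it has risk at least $R_k$. ∎

### Proof of Theorem 3

Call a symmetric function $U$ *stochastic* if it is bounded, has positive infimum, and satisfies $\int U(z,\cdot)\,d\mu=1$ for all $z$. For $W=U/\sup U$, rescaling and hanging unmarked trees only multiply densities by constants. So $\mathbf t_k$ is equivalent to the finite vector with entries
$$t_\tau(x,y)=\int\prod_{ab\in E(\tau)}K(z_a,z_b)\prod_a\nu_a(dz_a),\qquad 1\le|E(\tau)|\le k. \tag{4}$$
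Here $K$ is the kernel of the $(2h-1)$st operator power of $U$. The measure $\nu_a$ is $U(x,\cdot)\mu$ or $U(y,\cdot)\mu$, according to the mark of $a$.

For $k=0$, take $U=1+\beta xy$ with $\beta>0$ small, on two real types with mean zero and different absolute values. Then $R_0=\operatorname{Var}W>0$. The one-edge trees marked $uu$ and $vv$ reveal $x^2$ and $y^2$, so $R_1=0$.

Let $k\ge1$. Use two disjoint blocks of real types. Block $i$ carries a measure $\mu_i$ of mass $1/2$ and mean zero, with moments $m_{i,j}$. Put
$$\theta_i=m_{i,2}^{1/(2h-1)},\qquad \beta_i=\theta_i^{2-2h}.$$
Let $U=1+\beta_ixy$ within block $i$, and $U=1$ across blocks. Then $K=1+xy$ within blocks and $K=1$ across them. For $x$ in block $i$, put
$$\gamma_j(x)=m_{i,j}+\beta_ix\,m_{i,j+1},\qquad\text{so that }\gamma_1(x)=\theta_ix .$$

If $y=x$, or if all marks of $\tau$ are $u$, expanding (4) gives
$$t_\tau=\sum_{E'\subseteq E(\tau)}\ \prod_{a:\ \deg_{E'}a\ge1}\gamma_{\deg_{E'}a}(x). \tag{5}$$
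Indeed, a component of $E'$ placed in the other block has a leaf, whose integral is zero.

Choose $\mu_1$ with $k+3$ atoms of distinct nonzero absolute values. Scaling the atoms by $s$ scales $\beta_1xy$ by $s^{2/(2h-1)}$, so we may assume $|\beta_1xy|<1/2$. Fix an atom $x_1$.

Take $\theta_2\ne\theta_1$ close to $\theta_1$, and a small $\eta>0$. Block 2 has the same atoms, except that $x_1$ moves to $x_2=\theta_1x_1/\theta_2$. Define its moments by $m_{2,0}=1/2$, $m_{2,1}=0$ and
$$m_{2,j}+\beta_2x_2\,m_{2,j+1}=\gamma_j(x_1)+\eta\mathbf 1_{j=k+1},\qquad1\le j\le k+1 .$$
The equation for $j=1$ gives $m_{2,2}=\theta_2^{2h-1}$, as required. These $k+3$ moments determine the weights through an invertible Vandermonde system. By continuity, the weights and $U$ are positive.

By (5), the pairs $(x_1,x_1)$ and $(x_2,x_2)$ have the same profile $\mathbf t_k$. Their values $U(x_i,x_i)=1+(\theta_1x_1)^2\theta_i^{-2h}$ differ, so $R_k>0$.

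The one-edge tree marked $uu$ reveals $|\gamma_1(x)|$, which identifies $x$ up to confusing $x_1$ with $x_2$. By (5), the star with $k+1$ edges and all marks $u$ separates those two. The same holds for $y$, so $R_{k+1}=0$. ∎

### Proof of Theorem 4

We multiply a kernel with strong contrast but a nearly constant profile by a nearly constant kernel whose profile acts as noise. Let $\mathcal T$ be the set of isomorphism classes of the marked trees in (4).

**Lemma 3.** *For every $k\ge1$ and $0<\eta<1$, there is a stochastic $B$ with $|B-1|\le\eta$ for which $(t_\tau(X,Y))_{\tau\in\mathcal T}$ has a Lebesgue density.*

*Proof.* Let $\mu$ be a compactly supported law on $\mathbb R^r$ with mean zero and identity covariance, and let $\Gamma$ be a symmetric matrix. Define polynomials in $\xi_u,\xi_v\in\mathbb R^r$ by
$$s_\tau=\int\prod_{ab\in E(\tau)}z_a^{\top}\Gamma z_b\ \prod_a(1+\xi_{\mathrm{mark}(a)}\cdot z_a)\,\mu(dz_a).$$
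We first find $\mu$ and $\Gamma$ for which their Jacobian has rank $|\mathcal T|$ at some point.

Let $D$ be the disjoint union of all $\sigma\in\mathcal T$ and an isolated vertex $o$, and put $r=|V(D)|$. Let $\mu$ be uniform on the $r+1$ vertices of a centered regular simplex, scaled to have identity covariance. Identify $r$ of these vertices with $V(D)$. They form a basis, so we can choose $\Gamma$ such that $z^\top\Gamma z'$ is the adjacency matrix of $D$ on them.

The measures $(1+\xi\cdot z)\mu$ range over all signed measures of mass one on the simplex vertices. Choose $\xi_u$ to put mass $a_\sigma$ on each $u$-marked vertex of $\sigma$, and all remaining mass on $o$. Choose $\xi_v$ likewise. Then
$$s_\tau=\sum_{\sigma\in\mathcal T}a_\sigma^{|V(\tau)|}\hom(\tau,\sigma),$$
where homomorphisms preserve marks.

The image of each such homomorphism is a tree in $\mathcal T$. So the matrix $\hom(\tau,\sigma)$ is the product of a matrix counting surjections and a matrix counting subtrees. Ordered by size, both are triangular with positive diagonal. The Jacobian in $(a_\sigma)$ is therefore nonsingular at $a\equiv1$.

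Full rank at a point persists under small changes of $\Gamma$ and of the moments of $\mu$. So we may take $\Gamma$ invertible. We may also take $\mu$ absolutely continuous, by adding a small independent uniform vector and renormalizing. The polynomial map $(s_\tau)$ then has full rank almost everywhere, so it preserves absolute continuity of laws.

Let $\Theta$ be the symmetric $(2h-1)$st root of $\Gamma$. Put $B(x,y)=1+\beta x^\top\Theta y$ on the support of $\mu$, with $\beta>0$ small. The vector $(\xi_u,\xi_v)=(\beta\Theta X,\beta\Theta Y)$ has a density, and hence so does $(s_\tau)$. Expanding (4) gives
$$t_\tau=\beta^{(2h-1)|E(\tau)|}s_\tau+\text{a polynomial in the }s_\sigma\text{ with fewer edges}.$$
This change of variables is a diffeomorphism, which proves the lemma. ∎

Now choose $k\ge1$ with $\alpha<\alpha_{k+1}$, so that $d\lambda^{k+1}\to0$. Put $\eta=\varepsilon/16$ and take $B$ from Lemma 3.

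Fix a prime $q\ge1/\eta$. On $\mathbb F_q^r\setminus\{0\}$ with uniform measure and $r\ge2$, put $\chi(a,b)=\mathbf 1[a\cdot b=0]$. Every row of $\chi$ has mean
$$p=\frac{q^{r-1}-1}{q^r-1}\in\Big[\frac1{2q},\,\eta\Big].$$
So $A=\eta+(1-\eta)\chi/p$ is stochastic, and $A\le1/p\le2q$.

Two non-proportional vectors have $q^{r-2}-1$ common neighbors. Hence the operator square of $A-1$ tends to zero in Hilbert–Schmidt norm as $r\to\infty$. It follows that, for $A$, the kernel $K-1$ tends to zero in operator norm.

Replace the factors $K$ in (4) by $1$, one at a time. As $\tau$ is a tree, each error has the form $\langle f,(K-1)g\rangle$, with $f$ and $g$ bounded in terms of $q$ and $k$. Thus $t^A_\tau\to1$ uniformly in $x,y$.

Let $U=A\otimes B$ on the product space, with product measure $\mu$, and let $W=U/\sup U$. Densities multiply, so coordinatewise
$$\log t^U=\log t^A+Z,\qquad Z=\log t^B .$$
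The vector $Z$ has a density, and translation is continuous in $L^1$. Fix $r$ so large that every possible shift $\log t^A$ changes the law of $Z$ by at most $\eta/2$ in TV.

Under both $\mu^{\otimes2}$ and $A\mu^{\otimes2}$, the vector $Z$ has the same law and is independent of the shift. Also $\mathrm{TV}(U\mu^{\otimes2},A\mu^{\otimes2})\le\eta/2$. Therefore
$$\mathrm{TV}\big(\text{law of }\mathbf t_k\text{ under }U\mu^{\otimes2},\ \text{law of }\mathbf t_k\text{ under }\mu^{\otimes2}\big)\le2\eta. \tag{6}$$

*AUC.* Linked pairs have type law $U\mu^{\otimes2}$. Unlinked pairs have a type law within $O(\rho)=o(1)$ of $\mu^{\otimes2}$. Given the types, the subgraph is independent of the hidden link. By (6) and Lemma 2, the two laws of the subgraph are within $2\eta+o(1)$ in TV. Equal laws give AUC $1/2$, so every $h$-hop predictor has AUC at most $1/2+2\eta+o(1)$.

*Risk.* By (6), $\mathbb E\,|\mathbb E[U\mid\mathbf t_k]-1|\le4\eta$. Since $0\le U\le2/p$, this gives $\operatorname{Var}\mathbb E[U\mid\mathbf t_k]\le8\eta/p$. On the other hand,
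$$\operatorname{Var}U\ge\operatorname{Var}A=(1-\eta)^2\,\frac{1-p}{p}\ge\frac1{2p}.$$
Hence $R_k\ge(1-16\eta)\operatorname{Var}W$, and Theorem 2 gives the risk bound.

*Consistent predictors.* A linked pair has $\chi=1$ with probability at least $1-\eta$, and then $U\ge1$. An unlinked pair has $\chi=0$ with probability at least $1-\eta-o(1)$, and then $U\le2\eta$. Predictors with vanishing risk converge to $W(X,Y)$ in probability under both laws. They therefore separate these two cases with probability tending to one, and their AUC is at least $1-2\eta-o(1)$. ∎
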